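\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal O}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Optimal iteration complexity of zero-order stochastic convex optimization under high-order smoothness and adversarial noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many sequential batches of noisy function values are needed to minimize a convex stochastic objective on $\R^d$ that is smooth of order $\beta>2$. The accelerated method of Bychkov et al.\ reaches accuracy $\eps$ in $\Oh(\eps^{-1/2})$ iterations, and this bound does not decrease with $\beta$ or with a larger batch. Under the same assumptions and at the same level of adversarial noise, we reduce it to $\widetilde\Oh(\eps^{-2/(3\beta-2)})$ for $\beta\le4$ and to $\widetilde\Oh(\eps^{-1/5})$ for $\beta\ge4$, using batches quadratic in $d$. More generally, let the batch size be $d^{b}$ and the noise level $d^{-a}$, where $\min\{b,2a\}>1$ is not an even integer. We prove that in high dimension the optimal number of iterations is $\eps^{-2/(3q-2)}$ up to one factor $\log(1/\eps)$, where $q$ is the smaller of $\beta$ and the first even integer above $\min\{b,2a\}$. The lower bounds apply to all randomized methods, and those on the batch size hold even for exact function values. Under stochastic noise, a large enough batch gives $q=\beta$ at every noise level.
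\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\{f(x):=\E_\xi f(x,\xi)\},
\end{equation}
where $f$ is convex, the law of $\xi$ is unknown, and only corrupted values of $f(x,\xi)$ can be observed. When these values come from simulations or experiments, many of them can be requested at once. The running time is then governed by the number $N$ of iterations, that is, of sequential batches. We ask how small $N$ can be for a given batch size $B$ and noise level $\Delta$. Our main interest is in overparameterized models, where $d$ is very large and the stochastic gradients are controlled only at a minimizer \cite{woodworth,lobanov}.

Kernel estimators \cite{polyak,bach,akhavan} use smoothness of order $\beta>2$ to reduce the bias of a gradient approximation. Bychkov, Dvinskikh, Antsiferova, Gasnikov and Lobanov \cite{source} combined them with accelerated minibatch SGD. With $L$, $L_\beta$ the smoothness constants and $R$ a bound on the norm of a minimizer, their main theorem gives, for large batches,
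\begin{equation}\label{eq:source}
N=\Oh\left(\sqrt{\frac{LR^2}{\eps}}\right)
\qquad\text{whenever}\qquad
\Delta\lesssim\Delta_0:=\frac{\eps^{1+1/(\beta-1)}}{d\,R^{1+1/(\beta-1)}L_\beta^{1/(\beta-1)}}.
\end{equation}
Loginov et al.\ \cite{loginov} have since raised the admissible noise to the order $d^{-1/2}$; for limits on the noise see also \cite{risteski,pasechnyuk}. For strongly convex objectives with condition number $\kappa$ they attain the minimax number of calls in $\Oh(\sqrt\kappa\log(1/\eps))$ iterations, and they prove an iteration lower bound of order $\log d$ for rate-optimal methods.

If exact derivatives are available, the optimal number of iterations is $\eps^{-2/(3\beta-2)}$ for integer $\beta$ \cite{monteiro,arjevani,kovalev,carmon}, also for parallel randomized methods \cite{garg}. Inexact derivatives are treated in \cite{agafonov}. Nesterov \cite{nesterov} observed that convexity makes the third derivative dispensable; for further work on such superfast methods see \cite{ahookhosh,superfast}. These results do not say which rates can be reached from a given number of function values of a given precision. We answer this question in high dimension. Our contributions are the following.
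\begin{itemize}\itemsep=0pt
\item We give a zero-order method that estimates the gradient and the derivatives of even order below a parameter $q\le\beta$. It needs $\widetilde\Oh(\eps^{-2/(3q-2)})$ iterations (Theorem~\ref{teo:det}). At the noise level \eqref{eq:source} one can take $q=\min\{\beta,4\}$ (Corollary~\ref{cor:source}).
\item We prove that each further improvement of the exponent requires both a smaller noise level and a larger batch, by the same powers of $d$ that our method uses (Theorem~\ref{teo:lower}). Table~\ref{tab} shows the resulting rates.
\item We show that stochastic noise, unlike deterministic noise, does not affect the best attainable number of iterations (Theorem~\ref{teo:stoch}).
\end{itemize}
Our method makes more oracle calls than that of \cite{source}. By Theorem~\ref{teo:lower}, this cannot be avoided: as $d\to\infty$, any improvement of the order $\eps^{-1/2}$ requires batches of size $d^{2-o(1)}$.

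\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Batch size & Deterministic noise & Smoothness & Iterations\\
\midrule
$d$ & $d^{-1/2}$ & $\beta>2$ & $\eps^{-1/2}$, as in \eqref{eq:source}\\
$d^2$ & $d^{-1}$ & $\beta\ge4$ & $\eps^{-1/5}$\\
$d^4$ & $d^{-2}$ & $\beta\ge6$ & $\eps^{-1/8}$\\
$d^j$, $j$ even & $d^{-j/2}$ & $j<\beta\le j+2$ & $\eps^{-2/(3\beta-2)}$\\
\bottomrule
\end{tabular}
\caption{The smallest batch and the largest noise for each rate, as powers of $d$ (Corollary~\ref{cor:sharp}). To improve on a row, a method must meet both requirements of the next even order.}\label{tab}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the notation and the assumptions. Section~\ref{sec:main} contains the algorithm, its guarantees for both kinds of noise, and the lower bounds. Section~\ref{sec:concl} lists what remains open. Complete proofs are in the Appendix.

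\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$. For a tensor $U$ of order $j$, $\|U\|$ is its norm as a multilinear form and $\|U\|_F$ is its Frobenius norm. If $U$ is symmetric, then $\|U\|=\sup_{\|v\|=1}|U[v]^j|$ by Banach's theorem. We fix $\beta>2$, put $l=\lceil\beta\rceil-1$, and write $P_x$ for the Taylor polynomial of $f$ of degree $l$ at $x$. The positive constants $c$, $C$, and those hidden in $\Oh$, $\lesssim$ and $\asymp$, depend only on $\beta$; $\widetilde\Oh$ also hides logarithms.

Throughout, $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. We put $f^*=f(x^*)$ and let $0<\eps\le LR^2$.

\begin{assum}[$L$-smoothness]\label{ass:smooth}
For every $\xi$, the gradient of $f(\cdot,\xi)$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Higher-order smoothness]\label{ass:high}
The function $f$ is $l$ times differentiable, and $|f(y)-P_x(y)|\le L_\beta\|y-x\|^\beta$ for all $x,y\in\R^d$.
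\end{assum}

\begin{assum}[Overparameterization]\label{ass:over}
$\E\|\nabla f(x^*,\xi)\|^2\le\sigma_*^2$.
\end{assum}

These are the assumptions of \cite{source}, except that Assumption~\ref{ass:high} concerns the mean $f$ only and that we keep $L$ and $L_\beta$ separate. For $2\le q\le\beta$ define
\begin{equation}\label{eq:Nq}
\rho=\left(\frac{L}{L_\beta}\right)^{1/(\beta-2)},\qquad
L_q=L\rho^{2-q}=L_\beta\rho^{\beta-q},\qquad
N_q=\left(\frac{L_qR^q}{\eps}\right)^{2/(3q-2)}.
\end{equation}
Lemma~\ref{lem:taylor} shows that $f$ is smooth of order $q$ with constant $CL_q$. Note that $N_2$ is the number of iterations in \eqref{eq:source}.

An \emph{oracle call} returns noisy values of $f(\cdot,\xi)$ at two chosen points of $\R^d$, for one fresh sample $\xi$. An \emph{iteration} consists of at most $B$ calls, all chosen before any of them is answered. Methods may be randomized and know the parameters of the problem. The total number of calls is $T\le NB$.

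\section{Main results: the AZO-ET algorithm}\label{sec:main}

We first describe the method (Algorithm~\ref{alg}) and analyze it under deterministic and stochastic noise. We then show that its number of iterations is optimal.

\subsection{Deterministic adversarial noise}

Here the oracle returns
\begin{equation}\label{eq:oracle}
f_\delta(x,\xi)=f(x,\xi)+\delta(x),\qquad|\delta(x)|\le\Delta,
\end{equation}
for an unknown measurable function $\delta$. We approximate $D^jf(x)$, $1\le j\le l$, with a smoothing parameter $h$ as follows. Let $\sigma=h/\sqrt d$, and let the weights $\omega_1,\dots,\omega_{l+1}$ satisfy $\sum_i\omega_i=1$ and $\sum_i\omega_ii^s=0$ for $s=1,\dots,l$. Draw independent $u,u'\sim\mathcal N(0,I_d)$. For unit vectors $v$ put
\begin{equation}\label{eq:Z}
Z(v)=\He_j(\langle u,v\rangle)\sum_{i=1}^{l+1}\omega_i\,
\frac{f_\delta(x+i\sigma u,\xi_i)-f_\delta(x+i\sigma u',\xi_i)}{(i\sigma)^j},
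\end{equation}
where $\He_j$ is the monic Hermite polynomial for the standard Gaussian weight. The same $l+1$ calls give $Z(v)$ for all $v$. Take $K$ blocks of $M$ independent draws, and let $\widehat Z(v)$ be the median of the block means. Fix a $\frac1{2j}$-net $\mathcal V$ of the unit sphere with at most $(1+4j)^d$ points, and choose
\begin{equation}\label{eq:estimate}
\mathbf g_j\in\argmin_{U\text{ symmetric}}\ \max_{v\in\mathcal V}\big|U[v]^j-\widehat Z(v)\big|.
\end{equation}
This is a median-of-means estimator in the tensor norm, as in \cite{lugosi}.

The algorithm has two parameters, $q\in[2,\beta]$ and an integer $n\ge1$. It uses the orders
\[
\mathcal J=\{1\}\cup\{j\text{ even}:2\le j<q\}.
\]
Put $\gamma=\log(3nLR^2/\eps)$ and
\begin{equation}\label{eq:radii}
h_1=\left(\frac{\eps}{L_\beta R}\right)^{1/(\beta-1)},\qquad
h_j=\left(\frac{\eps\,n^{(3j-2)/2}}{L_\beta R^j}\right)^{1/(\beta-j)}\quad(j\ge2).
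\end{equation}
The order $j$ is estimated with $h=c_1h_j$, $K=\lceil C(d+\gamma)\rceil$ and $M=\lceil CM_j\rceil$, where $c_1$ is a small constant and
\begin{equation}\label{eq:Mj}
M_j=1+d^{j-1}\frac{(\sigma_*+LR+Lh_j)^2}{L_\beta^2h_j^{2\beta-2}}+d^j\frac{\Delta^2}{L_\beta^2h_j^{2\beta}}.
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated zero-order method with even tensors (AZO-ET)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $q$, $n$, $\eps$. Put $x_0=z_0=0$, $\nu=(3q-2)/2$ and $A_k=(8R^2/\eps)(k/n)^\nu$.
\For{$k=1$ to $n$}
\State $\alpha_k=A_k-A_{k-1}$, \ $\lambda_k=A_k/\alpha_k^2$, \ $r_k=Rk^{-3/2}$, \ $y_k=(A_{k-1}x_{k-1}+\alpha_kz_{k-1})/A_k$, \ $S=2r_k$.
\Repeat
\State $S\gets2S$, \ $x\gets y_k$.
\For{$\lceil C\gamma S/r_k\rceil$ iterations}
\State With one batch, compute $\mathbf g_j$ at $x$ for all $j\in\mathcal J$ by \eqref{eq:estimate}.
\State $\mathcal M(v)=\langle\mathbf g_1+\lambda_k(x-y_k),v\rangle+\sum_{j\in\mathcal J\setminus\{1\}}\frac2{j!}\mathbf g_j[v]^j+\lambda_k\|v\|^2$.
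\State $x\gets x+\argmin\{\mathcal M(v):\|v\|\le r_k,\ \|x+v-y_k\|\le S\}$.
\EndFor
\Until{$\|x-y_k\|\le S/2$}
\State $x_k=x$, \ $z_k=z_{k-1}+(A_k/\alpha_k)(x_k-y_k)$.
\EndFor
\State \Return $\hat x=x_n$.
\Statex \textit{Safeguard:} stop and return $\hat x=0$ if $\|x\|$ exceeds $CR$ or the number of iterations exceeds $Cn\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{teo:det}
There are constants $C_0,c>0$, depending only on $\beta$, with the following property. Let Assumptions~\ref{ass:smooth}--\ref{ass:over} hold, let $q\in[2,\beta]$ and $n\ge C_0N_q$, and let the level of deterministic noise satisfy
\begin{equation}\label{eq:noise}
\Delta\le c\min_{j\in\mathcal J}\frac{L_\beta h_j^\beta}{d^{j/2}}.
\end{equation}
Then the output of AZO-ET satisfies $\E[f(\hat x)-f^*]\le\eps$, with
\[
N=\Oh(n\gamma),\qquad
B=\Oh\left((d+\gamma)\sum_{j\in\mathcal J}\left(1+d^{j-1}\frac{(\sigma_*+LR+Lh_j)^2}{L_\beta^2h_j^{2\beta-2}}\right)\right).
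\]
\end{teo}

\textit{Sketch of the proof.}

\textbf{Step 1} (bias and second moment of the derivative approximation). The bias of \eqref{eq:Z} is of order $L_\beta h^{\beta-j}+\Delta d^{j/2}/h^j$, which leads to \eqref{eq:noise}. Both points of a call are perturbed, so the difference of the two values of $f(\cdot,\xi)$ is of order $h/\sqrt d$. This leads to the batch size $d^j$.

\textbf{Step 2} (even orders suffice). Along a line, the Bregman divergence of $f$ is nonnegative, convex and close to a polynomial. It is therefore comparable to its even part. Minimizing $\mathcal M$ then reduces the error of a proximal subproblem at a linear rate. This step combines the observation of \cite{nesterov} with the iterative refinement of \cite{adil}.

\textbf{Step 3} (convergence). The outer loop is an accelerated proximal point method with a schedule fixed in advance, following \cite{kovalev}. Its potential bounds the step lengths, and hence the total number of inner iterations. \qed

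\medskip
The complete proof is in Appendix~\ref{app:det}. With $j=\max\mathcal J$, the dependence on the dimension is $B=\Oh(d^j)$ and $\Delta=\Oh(d^{-j/2})$. The case $j=2$ can be compared directly with \eqref{eq:source}.

\begin{cor}\label{cor:source}
Let Assumptions~\ref{ass:smooth}--\ref{ass:over} hold, $R\le\rho$, $\eps\le L_\beta R^\beta$ and $\Delta\le c\Delta_0$. Then AZO-ET with batches quadratic in $d$ reaches accuracy $\eps$ in
\[
N=\widetilde\Oh\left(\left(\frac{L_\beta R^\beta}{\eps}\right)^{2/(3\beta-2)}\right)\text{ iterations if }\beta\le4,\qquad
N=\widetilde\Oh\left(\left(\frac{L_4R^4}{\eps}\right)^{1/5}\right)\text{ if }\beta\ge4.
\]
\end{cor}

\begin{proof}
Take $q=\min\{\beta,4\}$ and $n=\lceil C_0N_q\rceil$, with $C_0\ge1$. Then $\mathcal J=\{1,2\}$. Put $s=L_\beta R^\beta/\eps\ge1$. Since $R\le\rho$, we have $L_qR^q\ge L_\beta R^\beta$, so $n^2\ge s^{4/(3q-2)}\ge s^{1/(\beta-1)}$. Hence $h_2=R(n^2/s)^{1/(\beta-2)}\ge Rs^{-1/(\beta-1)}=h_1$. As $\Delta_0=L_\beta h_1^\beta/d$, condition \eqref{eq:noise} holds.
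\end{proof}

\begin{remark}
The subproblems of Algorithm~\ref{alg} are convex whenever the estimates are accurate, by \eqref{eq:hess} below. The fit \eqref{eq:estimate}, however, uses a net of exponential size. Our guarantees concern iterations and oracle calls, not arithmetic operations.
\end{remark}

\subsection{Stochastic adversarial noise}

Now the $t$-th call, at the points $x$ and $x'$, returns $f(x,\xi_t)+\delta_t$ and $f(x',\xi_t)+\delta_t'$.

\begin{assum}[Stochastic adversarial noise]\label{ass:stoch}
The pairs $(\delta_t,\delta_t')$ are independent of one another, of the samples, and of the random draws of the method. They satisfy $\E\delta_t^2\le\Delta^2$ and $\E\delta_t'^2\le\Delta^2$, and their means are arbitrary.
\end{assum}

\begin{teo}\label{teo:stoch}
Let Assumptions~\ref{ass:smooth}--\ref{ass:stoch} hold, $q\in[2,\beta]$ and $n\ge C_0N_q$. For every $\Delta\ge0$, the output of AZO-ET satisfies $\E[f(\hat x)-f^*]\le\eps$, with
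\[
N=\Oh(n\gamma),\qquad B=\Oh\Big((d+\gamma)\sum_{j\in\mathcal J}M_j\Big).
\]
\end{teo}

The proof is in Appendix~\ref{app:stoch}. With $q=\beta$, the theorem gives $N=\widetilde\Oh(1+N_\beta)$ at every noise level. We show next that deterministic noise does not allow this.

\subsection{Lower bounds}

\begin{teo}\label{teo:lower}
There are constants $c,C>0$, depending only on $\beta$, with the following property. Let $R\le\rho$, $q\in[2,\beta]$, $m=\lfloor cN_q\rfloor\ge3$, $Q=L\rho^2/\eps$ and $d\ge Q^C\log(2B)$. Suppose that one of the following holds:
\begin{itemize}\itemsep=0pt
\item[\textup{(a)}] $q$ is an even integer and $\Delta\ge CmL\rho^2\big(\log(2Bm)/d\big)^{q/2}$;
\item[\textup{(b)}] $q$ is an even integer and $B\le d^{q-1}Q^{-C}$;
\item[\textup{(c)}] $q$ is an even integer, $B\le d^qQ^{-Cm}$ and $d\ge Q^{Cm}$;
\item[\textup{(d)}] $q=\beta$.
\end{itemize}
Then for every randomized method with batch size $B$ and at most $m-2$ iterations, there are a problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:over} and a noise \eqref{eq:oracle} such that $\E[f(\hat x)-f^*]>\eps$. In this problem $f(\cdot,\xi)=f$ and $\sigma_*=0$. In cases \textup{(b)--(d)} the noise is zero.
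\end{teo}

\textit{Sketch of the proof.}

\textbf{Step 1} (the hard function). We use a chain of $q$-th powers along random directions, as in \cite{nemirovski,arjevani}. Far from the origin it is removed by a cutoff and a convex penalty, a device also used in \cite{superfast}. For even $q$ the chain is a convex polynomial, so smoothness of order $\beta>q$ does not weaken it.

\textbf{Step 2} (hiding the chain by noise). A link between two undiscovered directions contributes about $d^{-q/2}$ to a function value. Noise of that size can cancel it.

\textbf{Step 3} (hiding the chain without noise). We add a small Gaussian form of degree $q$ to the objective. Exact values then act as noisy linear measurements of a tensor with about $d^q$ entries, and we bound the information they carry iteration by iteration. Recursions of this kind were used for planted low-rank problems in \cite{simchowitz,kacham}. \qed

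\medskip
The complete proof is in Appendix~\ref{app:lower}. Case (d) is essentially known \cite{garg,superfast}. We include it because it follows from the same construction. Cases (a)--(c) are the new ones. By (a) and (d), Corollary~\ref{cor:source} is optimal at the noise level $c\Delta_0$ for all polynomial batch sizes, once $d$ exceeds a polynomial in $Q$.

\begin{cor}\label{cor:sharp}
Fix $L$, $L_\beta$, $\sigma_*$, $R\le\rho$ and a sufficiently small $\eps$. Let $B=\lfloor d^b\rfloor$ and $\Delta=d^{-a}$, where $b<\infty$ and $a=\infty$ means exact values. Suppose that $s=\min\{b,2a\}>1$ is not an even integer, and put $q=\min\{\beta,\,2\lceil s/2\rceil\}$. For all large $d$, the least number $N^*$ of iterations that guarantees $\E[f(\hat x)-f^*]\le\eps$ under deterministic noise satisfies
\[
cN_q\le N^*\le CN_q\log\frac{3LR^2}{\eps}.
\]
\end{cor}

\begin{proof}
Take $n=\lceil C_0N_q\rceil$. Every $j\in\mathcal J$ is smaller than $s$, so for large $d$ condition \eqref{eq:noise} holds and the batch of Theorem~\ref{teo:det} is at most $d^b$. Since $N_q\le LR^2/\eps$, this gives the upper bound. If $q=\beta$, the lower bound is case (d) of Theorem~\ref{teo:lower}. Otherwise $q$ is even and $q>s$. Then case (a) applies if $2a<q$, and case (c) applies if $b<q$.
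\end{proof}

\begin{remark}
If $R>\rho$, Theorem~\ref{teo:lower} applies to the smaller class in which $L_\beta$ is replaced by $LR^{2-\beta}$. The exponents of $\eps$ and $d$ in Corollary~\ref{cor:sharp} are therefore sharp for all values of the constants.
\end{remark}

\section{Conclusion}\label{sec:concl}

Higher-order smoothness reduces the number of iterations of zero-order methods, already at the noise level tolerated in \cite{source}. In high dimension the optimal number changes only when the batch size and the inverse squared noise level both pass an even power of $d$. Several questions remain open. Our bounds differ by one logarithm. They do not match when $B$ or $\Delta^{-2}$ is within an $\eps$-dependent factor of an even power of $d$, and we have not optimized the dependence of $B$ on $\eps$. Finally, for batches between $d^{q-1}$ and $d^q$ our lower bound needs a dimension exponential in $N$, whereas the other cases hold in polynomial dimension.

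\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{teo:det}}\label{app:det}

\paragraph{Consequences of smoothness.}
Let $P_x^q$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil q\rceil-1$.

\begin{lem}\label{lem:taylor}
Let $x,y\in\R^d$, $t=\|y-x\|$ and $q\in[2,\beta]$. Then
\begin{align}
\|D^jf(y)-D^jP_x(y)\|&\le CL_\beta t^{\beta-j}\qquad(0\le j\le l),\label{eq:t1}\\
\|\nabla^2f(y)-\nabla^2P^q_x(y)\|&\le CL_qt^{q-2},\qquad|f(y)-P_x^q(y)|\le CL_qt^q.\label{eq:t2}
\end{align}
\end{lem}

\begin{proof}
Suppose that a polynomial of degree at most $l$ is bounded by $V$ on a ball of radius $t$. Restricting it to lines through the center shows that its $j$-th derivative at the center has norm at most $CV/t^j$.

On the ball of radius $t$ around $y$ we have $|P_y-P_x|\le(1+2^\beta)L_\beta t^\beta$. This gives \eqref{eq:t1}. On the ball of radius $\rho$ around $x$, the polynomial $P_x$ without its affine part is bounded by $L\rho^2/2+L_\beta\rho^\beta\le2L\rho^2$. Hence $\|D^jf(x)\|\le CL_j$ for $2\le j\le l$.

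Note that $L_st^{s-2}=L(t/\rho)^{s-2}$ for all $s\in[2,\beta]$. If $t\le\rho$, the first bound in \eqref{eq:t2} follows from \eqref{eq:t1}, because the terms of $P_x-P_x^q$ have degree $j\ge q$. If $t>\rho$, it follows from $\|\nabla^2f(y)\|\le L$, because the terms of $P_x^q$ have degree $j<q$. Integrating twice gives the second bound.
\end{proof}

Write $\mathcal D_x(v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle\ge0$.

\begin{lem}\label{lem:sym}
For $|t|\le1$ we have $\mathcal D_x(tv)\le Ct^2\big(\mathcal D_x(v)+L_q\|v\|^q\big)$.
\end{lem}

\begin{proof}
By \eqref{eq:t2}, $|\mathcal D_x(tv)-\pi(t)|\le CL_q\|v\|^q|t|^q$, where $\pi$ is a polynomial of degree at most $l$ that is divisible by $t^2$. By convexity, $0\le\mathcal D_x(tv)\le\mathcal D_x(v)$ for $t\in[0,1]$. So $|\pi|\le V:=\mathcal D_x(v)+CL_q\|v\|^q$ on $[0,1]$, and all coefficients of $\pi$ are at most $CV$ in absolute value. Therefore $|\pi(t)|\le CVt^2$ on $[-1,1]$.
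\end{proof}

\paragraph{Bias of the derivative approximation.}
Gaussian integration by parts gives
\[
\E\big[f(x+su)\He_j(\langle u,v\rangle)\big]=s^j\,\E D^jf(x+su)[v]^j.
\]
The second point of each call in \eqref{eq:Z} contributes nothing to $\E Z(v)$, because its value is independent of $u$ and $\He_j(\langle u,v\rangle)$ is centered. By the choice of the weights, $\sum_i\omega_iD^jP_x(x+i\sigma u)=D^jf(x)$. Using \eqref{eq:t1} and $\E\|\sigma u\|^{\beta-j}\le Ch^{\beta-j}$, we obtain
\begin{equation}\label{eq:bias}
\big|\E Z(v)-D^jf(x)[v]^j\big|\le C\big(L_\beta h^{\beta-j}+\Delta\sigma^{-j}\big).
\end{equation}

\paragraph{Second moment of the derivative approximation.}
We use the Maurey--Pisier inequality $\E|F(u)-F(u')|^4\le C\E\|\nabla F(u)\|^4$ for independent standard Gaussian vectors $u,u'$. For fixed $\xi$, it bounds the $L^4$ norm of $f(x+i\sigma u,\xi)-f(x+i\sigma u',\xi)$ by $C\sigma(\|\nabla f(x,\xi)\|+Lh)$. Apply the Cauchy--Schwarz inequality conditionally on $\xi$, and then Assumptions~\ref{ass:smooth} and~\ref{ass:over}. For $\|x\|\le CR$ this gives
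\begin{equation}\label{eq:moment}
\E Z(v)^2\le V^2:=C\sigma^{-2j}\big(\sigma^2(\sigma_*+LR+Lh)^2+\Delta^2\big).
\end{equation}

By Chebyshev's inequality, a block mean is within $2V/\sqrt M$ of $\E Z(v)$ with probability at least $3/4$. By Hoeffding's inequality, the median is that close for all $v\in\mathcal V$ with probability at least $1-|\mathcal V|e^{-K/8}$. A symmetric tensor satisfies $\|U\|\le2\max_{v\in\mathcal V}|U[v]^j|$, because $v\mapsto U[v]^j$ is $j\|U\|$-Lipschitz on the sphere. Hence, on this event, $\|\mathbf g_j-D^jf(x)\|$ is at most four times the sum of $2V/\sqrt M$ and the right side of \eqref{eq:bias}.

Let $c_0$ be a small constant, fixed below. Choose $c_1$ small, then the constant in \eqref{eq:noise} small, and then the constants in $M$ and $K$ large. A union bound over the at most $Cn\gamma$ iterations shows that, with probability at least $1-c\eps/(LR^2)$ for any prescribed $c$, all estimates satisfy
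\begin{equation}\label{eq:acc}
\|\mathbf g_1-\nabla f(x)\|\le\epsilon_1:=\frac{c_0\eps}{R},\qquad
\|\mathbf g_j-D^jf(x)\|\le\epsilon_j:=\frac{c_0\eps\,n^{(3j-2)/2}}{R^j}\quad(j\ge2).
\end{equation}
The safeguard ensures that $f(\hat x)-f^*\le CLR^2$ always. So the failure of \eqref{eq:acc} adds at most $\eps/2$ to the expected error. Under \eqref{eq:noise} the last term of \eqref{eq:Mj} is bounded, which gives the stated batch size.

It remains to prove a deterministic statement: for any estimates satisfying \eqref{eq:acc}, the algorithm without the safeguard stays within the safeguard's limits, and $f(x_n)-f^*\le\eps/8$.

\paragraph{Accuracy of the model.}
Since $A_k/k\le\alpha_k\le\nu A_k/k$, we have
\[
\lambda_k\asymp\frac{k^2}{A_k}\asymp\frac{\eps n^2}{R^2}\left(\frac nk\right)^{3(q-2)/2}.
\]
Using $L_qR^q=\eps N_q^\nu$, $k\le n$ and $j<q$, we get
\begin{equation}\label{eq:scales}
L_qr_k^{q-2}\le CC_0^{-\nu}\lambda_k,\qquad
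\epsilon_jr_k^{j-2}\le Cc_0\lambda_k\quad(j\ge2),\qquad
\epsilon_1\le Cc_0\lambda_kr_k.
\end{equation}
Fix $k$ and write $\lambda$, $r$, $y$ without the index. Let $J(v)=\mathcal D_x(v)+\mathcal D_x(-v)$, and let $\widehat J(v)$ be the sum over even $j$ in $\mathcal M$. With exact tensors, $\widehat J(v)$ would equal $P_x^q(x+v)+P_x^q(x-v)-2f(x)$. So for large $C_0$ and small $c_0$, \eqref{eq:t2} and \eqref{eq:scales} give $L_qr^{q-2}\le\lambda$ and
\begin{equation}\label{eq:hess}
\|\nabla^2\widehat J(v)-\nabla^2J(v)\|\le\frac\lambda4,\qquad
|\widehat J(v)-J(v)|\le\frac\lambda8\|v\|^2\qquad(\|v\|\le r).
\end{equation}

\paragraph{The inner loop.}
Assume that $\|y-x^*\|\le2R$; this is verified by induction below. Let $\Psi=f+\frac\lambda2\|\cdot-y\|^2$. Denote its global minimizer by $p$, and its minimizer on the ball of radius $S$ around $y$ by $p_S$. Put $G(x)=\Psi(x)-\Psi(p_S)$.

For $\|v\|\le r$, the inequality $\mathcal D_x(v)\le J(v)$ and \eqref{eq:hess} give
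\begin{equation}\label{eq:up}
\Psi(x+v)-\Psi(x)\le\mathcal M(v)+\epsilon_1\|v\|-\tfrac38\lambda\|v\|^2\le\mathcal M(v)+\epsilon_1^2/\lambda.
\end{equation}
Let $\vartheta=\min\{1,r/\|p_S-x\|\}\ge r/(2S)$ and $w=\vartheta(p_S-x)$. The step $tw$ is feasible for $t\in[0,1]$. By \eqref{eq:hess}, Lemma~\ref{lem:sym} and $L_q\|w\|^q\le\lambda\|w\|^2$,
\[
\mathcal M(tw)\le t\langle\nabla\Psi(x),w\rangle+C_*t^2\Big(\mathcal D_x(w)+\frac\lambda2\|w\|^2\Big)+\frac{\epsilon_1^2}\lambda,
\]
where $C_*\ge1$ does not depend on $c_0$. Take $t=1/C_*$. The first two terms then sum to $t(\Psi(x+w)-\Psi(x))$, which is at most $-t\vartheta G(x)$ by convexity. With \eqref{eq:up}, the next point $x^+$ satisfies
\begin{equation}\label{eq:contract}
G(x^+)\le(1-t\vartheta)G(x)+2\epsilon_1^2/\lambda.
\end{equation}

Put $F=4\epsilon_1^2/(t\lambda)$. By \eqref{eq:scales}, $F\le\lambda r^2/2$ for small $c_0$. Suppose that $G(x)\ge F$. Then also $\vartheta G(x)\ge F$: this is clear if $\vartheta=1$, and otherwise strong convexity gives $\vartheta G(x)\ge\lambda r^2/2$. So \eqref{eq:contract} yields $G(x^+)\le(1-tr/(4S))G(x)$. If instead $G(x)<F$, then $G(x^+)\le2F$.

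Initially $G(y)\le f(y)-f^*\le2LR^2$, and $F\ge c\eps n^{-\nu}$. Hence after $\lceil C\gamma S/r\rceil$ iterations
\[
G(x)\le2F,\qquad\|x-p_S\|\le2\sqrt{F/\lambda}\le\sqrt2\,r.
\]
If the radius $S$ is rejected, then $S/2<\|p_S-y\|+\sqrt2r\le\|p-y\|+\sqrt2r$. So some radius is accepted. For that radius, $\|p_S-y\|\le S/2+\sqrt2r<S$, and therefore $p_S=p$. With $s_k=\|x_k-y_k\|$, we conclude that
\begin{equation}\label{eq:prox}
\Psi(x_k)-\Psi(p)\le\frac{C\epsilon_1^2}{\lambda_k},\qquad
\|x_k-p\|\le\frac{C\epsilon_1}{\lambda_k},\qquad S\le4s_k+12r_k.
\end{equation}
In particular, outer step $k$ takes $\Oh(\gamma(1+s_k/r_k))$ iterations.

\paragraph{Convergence.}
We treat the errors as in \cite{schmidt}. Strong convexity and \eqref{eq:prox} give, for every $w$,
\[
\Psi(w)\ge\Psi(x_k)+\frac{\lambda_k}2\|w-x_k\|^2-C\epsilon_1\|w-x_k\|-\frac{C\epsilon_1^2}{\lambda_k}.
\]
Take $w=(A_{k-1}x_{k-1}+\alpha_kx^*)/A_k$, so that
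\[
w-y_k=\frac{\alpha_k}{A_k}(x^*-z_{k-1}),\qquad w-x_k=\frac{\alpha_k}{A_k}(x^*-z_k).
\]
Multiply by $A_k$ and use the convexity of $f$. For $\mathcal E_k=A_k(f(x_k)-f^*)+\frac12\|z_k-x^*\|^2$ this gives
\[
\mathcal E_k+\tfrac12A_k\lambda_ks_k^2\le\mathcal E_{k-1}+C\alpha_k\epsilon_1\|z_k-x^*\|+C\alpha_k^2\epsilon_1^2.
\]
Here $C$ does not depend on $c_0$, and $\sum_k\alpha_k\epsilon_1=8c_0R$. Summing, we see that $\zeta=\max_{i\le k}\|z_i-x^*\|$ satisfies $\zeta^2\le R^2+Cc_0R\zeta+Cc_0^2R^2$. For small $c_0$ it follows that
\begin{equation}\label{eq:potential}
\zeta\le2R,\qquad\mathcal E_k+\frac12\sum_{i\le k}A_i\lambda_is_i^2\le R^2.
\end{equation}
Since $x_k=(A_{k-1}x_{k-1}+\alpha_kz_k)/A_k$, the points $x_k$ and $y_{k+1}$ are convex combinations of $z_0,\dots,z_k$. Thus $\|y_{k+1}-x^*\|\le2R$, which closes the induction. By \eqref{eq:prox}, all inner points have norm at most $CR$.

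Finally, \eqref{eq:potential} gives $f(x_n)-f^*\le R^2/A_n=\eps/8$ and $\sum_kk^2s_k^2\le CR^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{k\le n}\frac{s_k}{r_k}\le\frac1R\Big(\sum_{k\le n}k^2s_k^2\Big)^{1/2}\Big(\sum_{k\le n}k\Big)^{1/2}\le Cn.
\]
So the total number of iterations is $\Oh(n\gamma)$. \qed

\subsection{Proof of Theorem~\ref{teo:stoch}}\label{app:stoch}

The noise is independent of $u$, and $\He_j(\langle u,v\rangle)$ is centered. Hence all draws of $Z(v)$ have the same mean, and \eqref{eq:bias} holds without the term $\Delta\sigma^{-j}$. The draws are independent and satisfy \eqref{eq:moment}. With the block sizes \eqref{eq:Mj}, the bounds \eqref{eq:acc} therefore hold with the same probability for every $\Delta$. The rest of Appendix~\ref{app:det} uses only \eqref{eq:acc}. \qed

\subsection{Proof of Theorem~\ref{teo:lower}}\label{app:lower}

We may assume that the method is defined for all sequences of answers and makes exactly $N=m-2$ iterations. We draw the problem at random and condition on the random seed of the method. Since $Q=N_q^{(3q-2)/2}(\rho/R)^q$, we have $Q\ge\max\{3,m,\rho/R\}$. So $d$ exceeds any fixed polynomial in these quantities once $C$ is large.

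\paragraph{The hard function.}
Let $e_1,\dots,e_m$ be independent uniform unit vectors, and let $E$ be the matrix with these columns. We use the bound $\P(\langle e_i,v\rangle>s)\le e^{-ds^2/2}$ for unit $v$. Put
\[
\tau=\frac{R}{4\sqrt m},\qquad\theta=C\rho\sqrt{\frac{\log(2Bm)}{d}}\le\frac{\tau}{8m},\qquad
t_0=\tau,\qquad t_i=\langle e_i,x\rangle.
\]
Let $\psi(s)=s^q$ in cases (a)--(c), and $\psi(s)=(|s|-2\theta)_+^\beta$ in case (d). Define
\[
g(x)=\sum_{i=1}^m\psi(t_{i-1}-t_i)+g_0(x).
\]
In cases (a) and (d), $g_0=0$. In cases (b) and (c), $g_0$ is a polynomial specified below. On the ball $\|x\|\le3\rho$ it will be convex and nonnegative, with $\|D^jg_0\|\le C\rho^{q-j}$ for all $j$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\Phi(z)=\int_0^{\|z\|^2}(1-\chi(s))\,ds$. This function is convex and vanishes for $\|z\|\le1$. For $\|z\|\ge2$ it satisfies $\Phi\ge2$ and $\nabla^2\Phi=2I$. Set
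\begin{equation}\label{eq:hard}
f(x)=\Lambda\left[\chi\left(\frac{\|x\|^2}{4\rho^2}\right)g(x)+C_1\rho^q\,\Phi\left(\frac x\rho\right)\right],\qquad\Lambda=c_2L_q.
\end{equation}

We have $\E\|E^\top E-I\|_F^2\le m^2/d$. So with probability at least $0.9$ the singular values of $E$ lie in $[1/2,2]$. We check the assumptions on this event.

For $\|x\|\le3\rho$, the vector of differences $t_{i-1}-t_i$ has norm at most $C\rho$. As a function of that vector, the sum in $g$ has diagonal derivatives. A diagonal tensor of order at least two has norm equal to its largest absolute entry. Hence, on this ball, $\|D^jg\|\le C\rho^{q-j}$ for $0\le j\le l$, and $D^lg$ is $(\beta-l)$-H\"older with constant $C\rho^{q-\beta}$.

By the product rule, $\|\nabla^2f\|\le C\Lambda\rho^{q-2}$ on $\R^d$, and $D^lf$ has H\"older constant $C\Lambda\rho^{q-\beta}$. For $\|x\|\le2\rho$ both terms of \eqref{eq:hard} are convex. For $\|x\|\ge2\rho$ the Hessian of the second term dominates that of the first if $C_1$ is large. Thus $f$ is convex and nonnegative. By \eqref{eq:Nq}, it satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:high} for small $c_2$.

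There is a point $x^0$ with $t_1=\dots=t_m=\tau$ and $\|x^0\|\le2\tau\sqrt m=R/2$. If $g_0=0$, this point is a minimizer and $f^*=0$. In cases (b) and (c) we will check that $\|x^*\|\le R$ and $f^*\le\eps$.

If $\|x\|\le2\rho$ and $t_m\le\tau/2$, then Jensen's inequality and the choice of $m$ give
\[
f(x)\ge\Lambda m\left(\frac{\tau}{4m}\right)^q=16^{-q}\Lambda R^qm^{-(3q-2)/2}\ge8\eps.
\]
If $\|x\|>2\rho$, then $f(x)\ge\Lambda\rho^q\ge8\eps$. It is therefore enough to prove that the event
\[
\mathcal S=\{\|\hat x\|\le2\rho,\ \langle e_m,\hat x\rangle>\tau/2\}
\]
has probability at most $1/4$. Then, with probability at least $1/2$, the problem is admissible and the error is at least $7\eps$. The theorem follows by averaging.

\paragraph{Cases (a) and (d).}
Let $i(x)$ be the largest $i\ge1$ with $|t_i|>\theta$, and $i(x)=0$ if there is none. Define
\[
\delta(x)=-\Lambda\,\chi\left(\frac{\|x\|^2}{4\rho^2}\right)\sum_{i\ge i(x)+2}\psi(t_{i-1}-t_i).
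\]
Each argument of $\psi$ in this sum is at most $2\theta$ in absolute value. So $\delta=0$ in case (d), and $|\delta|\le\Lambda m(2\theta)^q\le\Delta$ in case (a). The answer $f(x)+\delta(x)$ is determined by $x$, $i(x)$ and $e_1,\dots,e_{i(x)+1}$. For $\|x\|>3\rho$ it is determined by $x$ alone.

Consider an auxiliary run in which, at iteration $k$, the index $i(x)$ is computed using only the indices $i<k$. By induction, its queries at iteration $k$ depend only on $e_1,\dots,e_{k-1}$. Regard the output as a query at iteration $N+1$. By a union bound and the choice of $\theta$, the following holds with probability at least $0.9$: for every $k$, each query at iteration $k$ with $\|x\|\le3\rho$ has $|t_i|\le\theta$ for all $i\ge k$. On this event the auxiliary and the true runs coincide, and $\mathcal S$ fails.

\paragraph{The perturbation for cases (b) and (c).}
We first replace $w^{\otimes q}$ by a nearby tensor that has small correlation with every fixed tensor. For $u\sim\mathcal N(0,I_d)$, the Hermite tensor of order $q$ has the form
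\[
\mathbf H(u)=\sum_{i=0}^{q/2}b_i\,\mathrm{Sym}\big(I^{\otimes i}\otimes u^{\otimes(q-2i)}\big),
\]
where $b_0=1$ and the $b_i$ depend only on $q$. By orthogonality of Hermite polynomials, $\E\langle\phi,\mathbf H(u)\rangle^2\le q!\|\phi\|_F^2$. Define
\[
H(w)=\sum_{i=0}^{q/2}b_i\,\frac{\E\|u\|^{q-2i}}{\E\|u\|^q}\,\|w\|^{2i}\,\mathrm{Sym}\big(I^{\otimes i}\otimes w^{\otimes(q-2i)}\big).
\]
The ratio of moments is at most $d^{-i}$, and $\|I^{\otimes i}\|_F=d^{i/2}$. So on the ball $\|w\|\le2$, the map $H$ is $C$-Lipschitz in the Frobenius norm, and $\|H(w)-w^{\otimes q}\|_F\le C/\sqrt d$.

The map $H$ is homogeneous of degree $q$, and $H(u/\|u\|)$ is the conditional expectation of $\mathbf H(u)/\E\|u\|^q$ given $u/\|u\|$. The vectors $w_i=e_{i-1}-e_i$, $2\le i\le m$, have rotation-invariant laws and norms at most $2$. By Jensen's inequality, for every fixed orthogonal projection $\Pi$ in the space of tensors,
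\begin{equation}\label{eq:proj}
\E\|\Pi H(w_i)\|_F^2\le C\,\mathrm{rank}(\Pi)\,d^{-q}.
\end{equation}

Let $W$ be a tensor of order $q$ with independent $\mathcal N(0,1/d)$ entries. A union bound over nets shows that $\|W\|\le C$ with probability at least $0.9$. Put
\[
\eta=\frac{\eps}{C_2\Lambda\rho^q}\asymp\frac1Q,\qquad
U=\eta W+\sum_{i=2}^m\big(H(w_i)-w_i^{\otimes q}\big),\qquad
g_0(x)=U[x]^q+C_2\eta\rho^{q-2}\|x\|^2.
\]
On that event $\|U\|\le C\eta$, since $m/\sqrt d\le\eta$. Take $C_2$ large. Then on the ball $\|x\|\le3\rho$ the polynomial $g_0$ is convex and lies between $\frac12$ and $\frac32$ times its quadratic term. Its derivatives obey the required bounds because $C_2\eta\le1$. Moreover $f(x^0)\le\eps$, and $f(x^0)$ is smaller than every value of $f$ on the sphere of radius $R$. Hence $\|x^*\|\le R$ and $f^*\le\eps$.

\paragraph{Function values as linear measurements.}
From here on we do not condition on any of the events above. The value $f(x)$ is determined by $x$, $e_1$ and the measurement
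\[
\Big\langle x^{\otimes q},\ \eta W+\sum_{i=2}^mH(w_i)\Big\rangle.
\]
We give the method $e_1$ and these measurements. Let $\mathcal T_k$ be its transcript after $k$ iterations, so that $\mathcal T_0=e_1$, and let $e=(e_1,\dots,e_m)$. Let $\P_s$ be the law of the run when the sum is restricted to $i\le s$. The true law is $\P_m$. Under $\P_s$ the transcript is independent of $e_{s+1},\dots,e_m$. In particular,
\begin{equation}\label{eq:null}
\P_{m-1}(\mathcal S)\le\exp\big(-d\tau^2/(32\rho^2)\big).
\end{equation}

Apply the Gram--Schmidt process to the tensors $x^{\otimes q}$ in the order of the queries, discarding linearly dependent ones. This produces orthonormal tensors $\phi_1,\phi_2,\dots$, each determined by the earlier measurements. The transcript is equivalent to the measurements along the $\phi_t$. Given $e$ and the past, the $t$-th of these is Gaussian under $\P_s$, with mean $\sum_{i=2}^s\langle\phi_t,H(w_i)\rangle$ and variance $\eta^2/d$.

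Let $\Pi_k$ project onto the span of the $\phi_t$ from the first $k$ iterations. It is determined by $\mathcal T_{k-1}$ and has rank at most $2Bm$. For $s\ge k+1$ put
\[
X_{k,s}=\frac d{\eta^2}\Big\|\Pi_k\sum_{i=k+2}^sH(w_i)\Big\|_F^2.
\]
Then $X_{k,s}/2$ is the sum, over the measurements of the first $k$ iterations, of the conditional Kullback--Leibler divergences between $\P_s$ and $\P_{k+1}$. The sum inside the norm involves only $e_{k+1},\dots,e_m$. Under $\P_k$ these vectors are independent of $\Pi_k$. By \eqref{eq:proj},
\begin{equation}\label{eq:exposure}
\E_k[X_{k,s}\mid\mathcal T_{k-1}]\le\mu:=\frac{Cm^3B}{\eta^2d^{q-1}}.
\end{equation}

\paragraph{Case (b).}
Let $v_k$ be the maximum, over $s\ge k+1$, of the total variation distance between the laws of $(e,\mathcal T_k)$ under $\P_s$ and $\P_{k+1}$. Then $v_0=0$. The variable $X_{k,s}$ is a function of $(e,\mathcal T_{k-1})$. So Markov's inequality and \eqref{eq:exposure} give
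\[
\P_{k+1}\big(X_{k,s}>\mu^{2/3}\big)\le\mu^{1/3}+v_{k-1}.
\]
Stop the sequence of measurements just before the running sum that defines $X_{k,s}$ exceeds $\mu^{2/3}$. Given $e$, this is a stopping rule. The stopped sequences under $\P_s$ and $\P_{k+1}$ have divergence at most $\mu^{2/3}/2$. By Pinsker's inequality, they can be coupled to agree except with probability $\mu^{1/3}$. If they agree and were not stopped early, the full transcripts agree. Hence $v_k\le v_{k-1}+2\mu^{1/3}$.

The hypothesis of case (b) gives $v_N\le2m\mu^{1/3}\le0.1$. With \eqref{eq:null}, we get $\P_m(\mathcal S)\le1/4$.

\paragraph{Case (c).}
Let $K_k$ be the Kullback--Leibler divergence of the law of $(e,\mathcal T_k)$ under $\P_m$ from its law under $\P_{k+1}$. Then $K_0=0$, and the chain rule gives $K_k=\frac12\E_mX_{k,m}$.

We use concentration on a product of unit spheres of $\R^d$: a $\kappa$-Lipschitz function $Y$ satisfies $\E\exp(cd(Y-\E Y)^2/\kappa^2)\le2$. For fixed $\Pi_k$, the function $Y=X_{k,m}^{1/2}$ of $e_{k+1},\dots,e_m$ is Lipschitz with $\kappa=Cm\sqrt d/\eta$. Its mean $\bar Y$ over these vectors is a function of $\mathcal T_{k-1}$, and $\bar Y^2\le\mu$ by \eqref{eq:exposure}. Therefore
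\[
\E_k\exp\big(c\eta^2m^{-2}(Y-\bar Y)^2\big)\le2.
\]
The Donsker--Varadhan inequality states that $\E_m\varphi\le K_{k-1}+\log\E_ke^\varphi$ for every function $\varphi$ of $(e,\mathcal T_{k-1})$. It gives
\[
K_k\le\mu+\E_m(Y-\bar Y)^2\le\mu+\frac{Cm^2}{\eta^2}(K_{k-1}+1).
\]
Iterating, we get $K_N\le Q^{C'm}(1+B/d^{q-1})$ for a constant $C'$. Apply the Donsker--Varadhan inequality once more, to $d\tau^2/(32\rho^2)$ times the indicator of $\mathcal S$. With \eqref{eq:null} this gives
\[
\P_m(\mathcal S)\le\frac{32\rho^2(K_N+\log2)}{d\tau^2}\le Q^{C''m}\left(\frac1d+\frac B{d^q}\right).
\]
Under the hypothesis of case (c), the right side is at most $1/4$. \qed

\end{document}
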